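# Blind covariances of inverse regression in partially linear single-index models with normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask at which values of the covariance between the two indices of a partially linear single-index model inverse regression misses the nonlinear index. We call these values blind. We assume normal covariates, a nonzero linear part, a square integrable link, and an independent error of finite variance whose characteristic function vanishes on no interval. For a nonconstant differentiable link, symmetric or not, no nonzero covariance is blind. If the link is also not affine, the first inverse moment spans the whole central subspace whenever the response is correlated with the nonlinear index. Both statements hold for piecewise smooth links with three corners and can fail with four. For nonconstant continuous links, the sets of blind covariances are exactly the finite subsets of the real line. At finitely many prescribed covariances, a continuous link can even imitate independent noise in all inverse moments up to a prescribed order. We also show that the leading eigenvector of cumulative slicing can lose the linear part, and we give a blockwise estimator that is consistent for nonconstant differentiable links and correlated indices.

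**AMS 2000 subject classifications:** Primary 62G08; secondary 62H12, 62G20.

**Keywords and phrases:** Convex integration, coverage condition, cumulative slicing estimation, generative exponent, sufficient dimension reduction.

## 1. Introduction

The partially linear single-index model (PLSIM) adds a linear function of one group of covariates to an unknown function of an index of a second group (Carroll et al., 1997). Its two directions can be sought without estimating the link, by sliced inverse regression (SIR, Li, 1991) or cumulative slicing estimation (CUME, Zhu, Zhu and Feng, 2010). Zhang et al. (2012) observed that a single vector of the central subspace determines both directions, provided that neither of its two blocks is zero. They based estimation and variable selection on the leading CUME eigenvector. Their analysis takes the kernel matrix to have two distinct positive eigenvalues, and their identifiability condition (A.1) is stated in terms of that unknown matrix. It does not say which links and designs are excluded.

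Inverse regression is known to miss symmetric dependence (Cook and Weisberg, 1991). This has led to second-moment methods such as sliced average variance estimation (SAVE) and directional regression (DR, Li and Wang, 2007). The theory of first-moment methods usually assumes that no direction is missed. See Cook and Ni (2005) for this coverage condition, and Lin et al. (2018) for its use in diverging dimension. For one normal index, Damian et al. (2024) showed that a polynomial link is missed exactly when it is even. They also constructed smooth links that are missed by all inverse moments below any given order. Damian et al. (2025) extended their generative exponent to several indices. In the other direction, Mousavi-Hosseini et al. (2023) and Bardone and Goldt (2024) found that suitable correlations help gradient methods. Cornacchia et al. (2025) showed that a random shift of the covariate mean makes the index visible with high probability. Statements about random perturbations leave the exceptional designs unidentified.

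In this paper, we determine the exceptional designs for PLSIM with normal covariates and independent errors, under Conditions (A1)–(A3) of the Appendix. Whether the nonlinear index is missed depends only on the link and on the covariance between the two indices. Every link therefore has a set of blind covariances, and we ask which sets occur. To our knowledge, this question has not been studied.

The answer is governed by smoothness. A nonconstant differentiable link has no blind covariance other than possibly zero. This includes the links of Damian et al. (2024), so any nonzero correlation with the linear part exposes them to the first inverse moment. In contrast, every finite set is the blind set of some nonconstant continuous link, and no infinite set is. The first result has a short proof. The second needs a continuous function whose graph carries prescribed weighted marginals in several directions at once.

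Section 2 sets up the model and defines the blind set. Section 3 states the main results and their consequences for estimation. Section 4 works out examples, and Section 5 discusses what remains open. The conditions and proofs are in the Appendix.

## 2. Model and inverse regression framework

Consider
$$Y=\mathbf X^\top\boldsymbol\beta_0+g(\mathbf Z^\top\boldsymbol\theta_0)+\varepsilon,\qquad \mathbf T=(\mathbf X^\top,\mathbf Z^\top)^\top\sim N(0,\Sigma),\tag{2.1}$$
where $\mathbf X\in\mathbb R^p$ and $\mathbf Z\in\mathbb R^q$. We scale $\boldsymbol\theta_0$ so that $V=\mathbf Z^\top\boldsymbol\theta_0$ is standard normal, with density $\phi$ and distribution function $\Phi$. Put
$$a=\operatorname{Cov}(\mathbf X^\top\boldsymbol\beta_0,V),\qquad \gamma=E\{Vg(V)\},\qquad h(v)=g(v)+av.$$
Then $\mathbf X^\top\boldsymbol\beta_0=aV+sW$, where $s>0$ and $W$ is standard normal and independent of $V$. Thus $Y=h(V)+sW+\varepsilon$ and $\operatorname{Cov}(Y,V)=a+\gamma$.

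Write $\mathbf m(y)=E\{\mathbf T\mathbf 1(Y\le y)\}$. The CUME kernel matrix is $\mathcal M=E\{\mathbf m(Y)\mathbf m(Y)^\top\}$. The matrices $\Sigma^{-1}\mathcal M$ and $\Sigma^{-1}\operatorname{Cov}\{E(\mathbf T\mid Y)\}$ have the same column space, namely the span of the vectors $\Sigma^{-1}\mathbf m(y)$. Our statements about this space therefore apply to CUME and to the unsliced SIR matrix.

Let $f$ be the density of $Y$, which is positive and continuous, and put
$$r(y)=E\{V\mathbf 1(Y>y)\}-af(y).$$
Define the **blind set** of $g$ by
$$\mathcal B(g)=\Big\{b\in\mathbb R:\ E\big[(V-itb)e^{it\{g(V)+bV\}}\big]=0\ \text{ for all }t\in\mathbb R\Big\}.\tag{2.2}$$

**Proposition 2.1.** *Under Conditions (A1)–(A3),*
$$-\Sigma^{-1}\mathbf m(y)=\begin{pmatrix}f(y)\boldsymbol\beta_0\\ r(y)\boldsymbol\theta_0\end{pmatrix}.\tag{2.3}$$
*Moreover, $r\equiv0$ if and only if $a\in\mathcal B(g)$. The matrix $\mathcal M$ has rank one if $a+\gamma$ belongs to the blind set of $v\mapsto g(v)-\gamma v$, and rank two otherwise.*

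So the linear part is always visible. The single index is missed, in the sense that every recovered vector has a zero $\mathbf Z$-block, exactly when $a\in\mathcal B(g)$. The case $a=0$ is the classical one, since $0\in\mathcal B(g)$ means $E\{V\mid g(V)\}=0$.

## 3. Main results and estimation

### 3.1. Regular links

A continuous function has *at most $j$ corners* if it is continuously differentiable outside at most $j$ points, at which its derivative has finite one-sided limits. Call $g$ **regular** if at least one of the following holds:

- $g$ is differentiable at every point;
- $g$ has at most three corners;
- $g$ is continuous and piecewise linear with finitely many knots.

**Theorem 3.1.** *Assume Conditions (A1)–(A3), and let $g$ be regular.*

(i) *If $g$ is not constant, then $\mathcal B(g)\subset\{0\}$. The single index is missed if and only if $a=0$ and $E\{V\mid g(V)\}=0$.*

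(ii) *If $g$ is not affine, then $\mathcal M$ has rank two unless*
$$\operatorname{Cov}(Y,V)=0\quad\text{and}\quad E\{V\mid g(V)-\gamma V\}=0,$$
*in which case it has rank one.*

**Remark 1.** A nonzero value of $\operatorname{Cov}(Y,V)$ would ordinarily certify only one direction. By part (ii), it certifies two. For a given regular non-affine link, the coverage condition holds at every value of $a$ except possibly $a=-\gamma$.

The number three cannot be raised. Let $h_0(v)=-v$ for $|v|\le1/2$, and $h_0(v)=v-\operatorname{sign}(v)$ otherwise. Define a continuous function $\chi$ by $\chi(0)=0$ and
$$\chi'(x)=\frac{2\cosh x+\sqrt e}{2\cosh x-\sqrt e}\quad(|x|<1/2),\qquad \chi'(x)=1\quad(|x|>1/2).$$

**Theorem 3.2.** *For every $a\ne0$, the link $g(v)=a\{\chi(h_0(v))-v\}$ is nonconstant, bounded and Lipschitz. It is smooth except at the four points $\pm1/2,\pm3/2$, and $a\in\mathcal B(g)$.*

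### 3.2. Continuous links

Let $\xi$ be independent of $(\mathbf T,\varepsilon)$. Assume that its density is infinitely differentiable on $\mathbb R$, positive on $(0,1)$ and zero elsewhere. We compare (2.1) with the linear model
$$Y^*=\mathbf X^\top\boldsymbol\beta_0+\xi+\varepsilon,$$
in which $\mathbf Z$ plays no role.

**Theorem 3.3.**

(i) *If $g$ satisfies (A2) and is not almost everywhere constant, then $\mathcal B(g)$ is finite.*

(ii) *For every nonempty finite $A\subset\mathbb R$ and every integer $k\ge1$, there is a continuous $g:\mathbb R\to[0,1]$ with $\mathcal B(g)=A$ and with the following property. Whenever (A1) and (A3) hold and $a\in A$,*
$$E\{P(\mathbf T)\mathbf 1(Y\le y)\}=E\{P(\mathbf T)\mathbf 1(Y^*\le y)\}\tag{3.1}$$
*for all $y$ and all polynomials $P$ of degree at most $k$.*

Constant links have blind set $\mathbb R$, and $g(v)=v$ has an empty blind set. Hence **the blind sets of nonconstant, continuous, square integrable links are exactly the finite sets.**

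**Remark 2.** Take $k=2$. At every covariance in $A$, the population matrices of SIR, CUME, SAVE and DR are those of the model for $Y^*$, whatever slices are used. Theorem 3.1 shows that no nonconstant differentiable link can do this at even one nonzero covariance.

**Remark 3.** Gutmann et al. (1991) showed that a density with values in $[0,1]$ shares any finite collection of marginals with an indicator function. Part (ii) is a purification result of that kind, in which the mass must lie on a continuous graph. The proof adds fast oscillations through a compactly supported potential. This idea comes from convex integration (Nash, 1954; De Lellis and Székelyhidi, 2009).

### 3.3. Estimation of the directions of $\boldsymbol\beta_0$ and $\boldsymbol\theta_0$

Rank two does not guarantee that the leading eigenvector contains both directions.

**Theorem 3.4.** *Assume Conditions (A1) and (A2), and let $\varepsilon$ be independent of $\mathbf T$ and centered normal with a fixed positive variance. Suppose that $E\{V\mid g(V)-\gamma V\}$ is not almost surely zero. For every sufficiently small $s>0$, there is a value of $a$ at which the largest eigenvalue of $\Sigma^{-1}\mathcal M$ is simple and has eigenvector $(\mathbf 0^\top,\boldsymbol\theta_0^\top)^\top$.*

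Among regular links, the hypothesis selects precisely those for which $\mathcal M$ has rank two at every design. For each of them, the leading eigenvector discards the entire linear part at some design.

Formula (2.3) suggests a remedy. The diagonal blocks of $\Sigma^{-1}\mathcal M\Sigma^{-1}$ are $E\{f^2(Y)\}\boldsymbol\beta_0\boldsymbol\beta_0^\top$ and $\Lambda(a)\boldsymbol\theta_0\boldsymbol\theta_0^\top$, where $\Lambda(a)=E\{r^2(Y)\}$. Given $n$ independent observations with sample covariance matrix $\Sigma_n$, proceed as follows.

**Step 1.** Compute $\mathbf m_n(y)=n^{-1}\sum_i(\mathbf T_i-\bar{\mathbf T})\mathbf 1(Y_i\le y)$ and $\mathcal M_n=n^{-1}\sum_i\mathbf m_n(Y_i)\mathbf m_n(Y_i)^\top$.

**Step 2.** Let $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\theta}$ be leading unit eigenvectors of the two diagonal blocks of $\Sigma_n^{-1}\mathcal M_n\Sigma_n^{-1}$.

Let $H_j$ be the monic Hermite polynomial of degree $j$. The generative exponent $k^*$ of Damian et al. (2024) is the least $j\ge1$ for which $E\{H_j(V)\mid g(V)\}$ is not almost surely zero.

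**Theorem 3.5.** *Assume Conditions (A1)–(A3), with $g$, $s$ and the law of $\varepsilon$ fixed.*

(i) *Let $g$ be regular and nonconstant, let $a\ne0$ be fixed, and assume (A4). Up to sign, $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\theta}$ are within $O_P(\sqrt{(p+q)/n})$ of $\boldsymbol\beta_0/\|\boldsymbol\beta_0\|_2$ and $\boldsymbol\theta_0/\|\boldsymbol\theta_0\|_2$, respectively.*

(ii) *If $g$ is not almost everywhere constant, then $k^*<\infty$, and $\Lambda(a)/a^{2k^*-2}$ has a positive finite limit as $a\to0$.*

**Remark 4.** The rate in (i) is the usual one. What is new is that no coverage, eigenvalue gap or identifiability condition on $\mathcal M$ is assumed. Part (ii) measures how much signal a weak correlation supplies.

## 4. Examples

**The links simulated by Zhang et al. (2012).** In our scaling these are $e^{cv}$ and $3\sin(cv)$ with $c>0$. For the first, $g(v)-\gamma v$ is strictly convex with its minimum at $c/2$, so $V>0$ on its small sublevel sets. For the second, $\gamma>0$, so $V<0$ whenever $g(V)-\gamma V$ is large. In both cases $E\{V\mid g(V)-\gamma V\}$ is nonzero. With independent normal errors, $\mathcal M$ therefore has rank two at every design, and Theorem 3.4 applies.

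**An even link.** The link $v^2e^{-v^2}$ has $k^*=4$ (Damian et al., 2024). Its blind set is $\{0\}$, and $\Lambda(a)$ has exact order $a^6$ near zero.

**A non-normal index.** Let $p=q=1$, $Z=V$ and $X=V+W$, with $W$ standard normal and independent of $V$. Let $V$ have mean zero, variance one and a positive continuous density $\pi$. Choose $h$ with $h'(v)=\pi(v)/\int_v^\infty x\pi(x)\,dx$. Then $E[V\mathbf 1\{h(V)>y\}]$ is the density of $h(V)$. Convolution with the law of $W+\varepsilon$ gives $r\equiv0$ in the model with $\beta_0=\theta_0=1$ and $g(v)=h(v)-v$. This link is differentiable, and it is constant only when $\pi=\phi$. Thus no other such density can replace $\phi$ in Theorem 3.1(i), if moment restrictions on the link are set aside.

## 5. Discussion

Under normal covariates and independent errors, we have determined the possible blind sets of differentiable links and of continuous links. We have not determined them for Lipschitz links. Theorem 3.2 gives one nonzero blind covariance in that class, while the proof of Theorem 3.3 gives no modulus of continuity.

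The positivity of $\Lambda(a)$ in Theorem 3.1 comes without a lower bound that is uniform over links. The constant in Theorem 3.5(i) accordingly depends on $g$, $a$, $s$ and the error law. Sparse versions of the blockwise estimator, and its behavior in finite samples, are not studied here.

## Appendix

### A.1. Assumptions

(A1) $\mathbf T\sim N(0,\Sigma)$ with $\Sigma$ positive definite, $\boldsymbol\beta_0\ne0$, and $\operatorname{Var}(\mathbf Z^\top\boldsymbol\theta_0)=1$.

(A2) The link $g$ is Borel measurable and $Eg^2(V)<\infty$.

(A3) The error $\varepsilon$ is independent of $\mathbf T$ and has mean zero and finite variance. Its characteristic function does not vanish identically on any interval.

(A4) The eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$, and $(p+q)/n\to0$.

Condition (A3) allows normal errors, Laplace errors and all bounded centered errors. Condition (A4) is used only in Theorem 3.5(i).

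### A.2. Proof of Proposition 2.1

Put $\mathbf e_V=(\mathbf 0^\top,\boldsymbol\theta_0^\top)^\top$ and $\mathbf e_W=s^{-1}(\boldsymbol\beta_0^\top,-a\boldsymbol\theta_0^\top)^\top$, so that $V=\mathbf e_V^\top\mathbf T$ and $W=\mathbf e_W^\top\mathbf T$. Normality gives $E(\mathbf T\mid V,W)=\Sigma(\mathbf e_VV+\mathbf e_WW)$. Conditioning on $(V,\varepsilon)$ gives
$$E\{W\mathbf 1(Y>y)\}=E\phi\big(\{y-h(V)-\varepsilon\}/s\big)=sf(y).$$
These two identities yield (2.3).

For a square integrable variable $R$, write
$$\mu_R(y)=E\{V\mathbf 1(R>y)\}=E[V\{\mathbf 1(R>y)-\mathbf 1(0>y)\}].$$
By Fubini's theorem, $\mu_R$ is integrable, and
$$\int\mu_R=E(VR),\qquad it\int e^{ity}\mu_R(y)\,dy=E(Ve^{itR}).\tag{A.1}$$
Hence, for any constant $b$,
$$it\int e^{ity}\{\mu_Y(y)-bf(y)\}\,dy=e^{-s^2t^2/2}\,E(e^{it\varepsilon})\,E\{(V-itb)e^{ith(V)}\}.\tag{A.2}$$
By (A3) and continuity, $\mu_Y=bf$ if and only if the last factor vanishes for all $t$. Taking $b=a$ proves the assertion about $r$.

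By (2.3), $\mathcal M$ has rank one if $\mu_Y=bf$ for some $b$, and rank two otherwise. Integration shows that such a $b$ must equal $a+\gamma$. Since $h(v)=\{g(v)-\gamma v\}+(a+\gamma)v$, the last assertion follows. □

We record two further consequences. Rescaling $t$ in (2.2) shows that, for $a\ne0$, we have $a\in\mathcal B(g)$ if and only if $1\in\mathcal B(g/a)$. Also, by (A.1) with $R=h(V)=g(V)+V$,
$$1\in\mathcal B(g)\iff h(V)\text{ has density }\mu_{h(V)}.\tag{A.3}$$

### A.3. Proof of Theorem 3.1

Regularity is preserved by scaling and by adding a linear function. So (ii) follows from (i) and Proposition 2.1. For (i), it suffices to assume $1\in\mathcal B(g)$ and show that $g$ is constant.

Put $h(v)=g(v)+v$ and $\mu=\mu_{h(V)}$. By (A.3), $h(V)$ has density $\mu\le E|V|<1$. In particular $h(V)$ has no atoms, so $\mu$ is continuous. Let $H$ be the distribution function of $h(V)$.

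**Step A.1.** No one-sided derivative of $h$ is zero. Otherwise, $h$ would map an interval of length $\delta$ adjacent to some point $v_0$ into an interval of length $o(\delta)$. The first interval has normal probability $\{\phi(v_0)+o(1)\}\delta$, which contradicts $\mu\le1$.

**Step A.2.** Suppose that $h$ is strictly monotone. If it decreases, then $\mu(h(v))=-\phi(v)<0$, which is impossible. If it increases, then $H(h(v))=\Phi(v)$ and $H'(h(v))=\mu(h(v))=\phi(v)$. The chain rule gives $h'=1$ wherever $h'$ exists, so $g$ is constant.

For differentiable $g$, Step A.1 and Rolle's theorem make $h$ injective, hence strictly monotone. This settles the first class of links.

**Step A.3.** Suppose that $g$ has at most three corners. By Step A.1, $h$ is strictly monotone between corners.

Among events of a given probability, an upper tail of $V$ maximizes the integral of $V$. Thus $H'=\mu\le\phi(\Phi^{-1}(H))$, and $\Phi^{-1}\circ H$ is 1-Lipschitz on the interval where $0<H<1$. That interval can have no finite endpoint, so $h$ is unbounded above and below. It follows that $h$ has either no turning point or exactly two.

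If there are two, their values differ. At most one further corner exists, so one turning value $y_*$ is taken at no other corner. The expression $\sum_{h(v)=y}\phi(v)/|h'(v)|$ for the density of $h(V)$ then has a nonzero jump at $y_*$. This contradicts the continuity of $\mu$. Hence $h$ is strictly monotone, and Step A.2 applies.

**Step A.4.** Suppose that $g$ is piecewise linear. By Step A.1, no piece of $h$ is flat. Take an open interval of levels $y$ that contains no value of $h$ at a knot. On it, the solutions of $h(v)=y$ are distinct affine functions $v_j(y)$ with slopes $c_j\ne0$. The density of $h(V)$ is $\sum_j|c_j|\phi(v_j)$, while $\mu=\sum_j\operatorname{sign}(c_j)\phi(v_j)$. Therefore
$$\sum_j\{|c_j|-\operatorname{sign}(c_j)\}\phi(v_j(y))=0$$
on the interval, and by analyticity on $\mathbb R$.

Pairwise nonproportional exponentials of real polynomials are linearly independent, as their growth at $+\infty$ shows. For $j\ne l$, the functions $\phi(v_j)$ and $\phi(v_l)$ are proportional only when $v_l=-v_j$. Such a pair would have total coefficient $2|c_j|\ne0$, so none exists. Every coefficient must then vanish, which means $c_j=1$. Thus all pieces of $h$ have slope one, and $g$ is constant. □

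### A.4. Proof of Theorem 3.2

We may take $a=1$. For $|x|<1/2$, we have $\{h_0>x\}=(x-1,-x)\cup(x+1,\infty)$. The density $f_0$ of $h_0(V)$ and the function $\mu_0=\mu_{h_0(V)}$ are therefore
$$f_0(x)=\phi(x-1)+\phi(x)+\phi(x+1),\qquad \mu_0(x)=\phi(x-1)-\phi(x)+\phi(x+1).$$
For $|x|>1/2$, both equal $\phi(|x|+1)$. Hence $\chi'=f_0/\mu_0$, which is positive and bounded because $\sqrt e<2$.

For $h=\chi\circ h_0$, the density of $h(V)$ at $\chi(x)$ is $f_0(x)/\chi'(x)=\mu_0(x)=\mu_{h(V)}(\chi(x))$. So $1\in\mathcal B(g)$ by (A.3). The link is constant on each component of $\{|v|\ge3/2\}$ and strictly decreasing near zero. Its other stated properties follow from the formula. □

### A.5. Notation and two lemmas

Fix $A$ and $k$ as in Theorem 3.3(ii). For functions of $(v,y)$, define
$$D_a=\partial_v-a\partial_y,\qquad L=\prod_{a\in A}D_a^{k+1},\qquad R_a\alpha(z)=\int\alpha(v,z-av)\,dv.$$
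The operator $L$ has order $K=(k+1)|A|$. Since $D_a$ differentiates along the lines $y+av=z$, integration by parts gives
$$R_a(v^jL\psi)=0\qquad(\psi\in C_c^\infty(\mathbb R^2),\ a\in A,\ 0\le j\le k).\tag{A.4}$$
We will shrink the conditional law of $\xi$ given $V$ to a point, using only changes of the form $L\psi/\phi$ in its distribution function.

Let $\Omega$ be $\mathbb R^2$ or the strip $\mathbb S=\mathbb R\times[0,1]$. On $\mathbb S$, smooth means smooth up to the boundary. For a smooth $\omega(v,y,t)$ of period one in $t$, put
$$[\omega]_N(v,y)=\omega(v,y,Nv),\qquad\bar\omega=\int_0^1\omega\,dt.$$
Call $\omega$ a *profile* if $\bar\omega=0$ and $\omega$ vanishes for $(v,y)$ outside a compact set.

Consider smooth functions $\alpha_N$ on $\Omega$, defined for large integers $N$ and vanishing outside one compact set. The sequence is *negligible* if $\|\alpha_N\|_{C^M}=O(N^{-M})$ for every $M$. It is *oscillatory* if, for every $M$, there are finitely many profiles $\omega_0,\omega_1,\ldots$ such that
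$$\Big\|\alpha_N-\sum_lN^{-l}[\omega_l]_N\Big\|_{C^M}=O(N^{-M}).$$

**Lemma A.1.** *Let $a\in\mathbb R$, with $a=0$ if $\Omega=\mathbb S$. Let $w(v,y,t)$ be smooth and of period one in $t$. Suppose that within each band $|y+av|\le C$ it vanishes outside a compact set, and that $R_a\bar w>0$ everywhere. If $\alpha_N$ is oscillatory, then*
$$\rho_N(v,y)=[w]_N(v,y)\,\frac{R_a\alpha_N(y+av)}{R_a[w]_N(y+av)},$$
*taken to be zero where the numerator vanishes, is well defined for large $N$ and negligible. Moreover, $\alpha_N=\rho_N+D_a\psi_N$ with $\psi_N$ oscillatory.*

*Proof.* The change of variable $(v,y)\mapsto(v,y+av)$ preserves all these notions, so we may take $a=0$. Let $I\omega$ be the primitive in $t$ of a profile $\omega$, chosen to have mean zero. Both $I\omega$ and $\partial_vI\omega$ are profiles, and
$$[\omega]_N=N^{-1}\partial_v[I\omega]_N-N^{-1}[\partial_vI\omega]_N.\tag{A.5}$$
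Fix $M$, and apply (A.5) $2M$ times to each term in the expansion of $\alpha_N$. This gives $\alpha_N=\partial_v\Psi_N+e_N$. Here $\Psi_N$ is a finite sum of terms $N^{-l}[\omega]_N$ with profiles $\omega$, and $e_N$ has support in a fixed compact set and $C^M$ norm $O(N^{-M})$. Thus $\|R_0\alpha_N\|_{C^M}=\|R_0e_N\|_{C^M}=O(N^{-M})$ for every $M$.

Identity (A.5) applied to $w-\bar w$ shows that $R_0[w]_N\to R_0\bar w>0$ locally uniformly. On compact sets, each derivative of $[w]_N$ and of $R_0[w]_N$ grows at most polynomially in $N$. Hence $\rho_N$ is well defined and negligible.

Since $R_0\rho_N=R_0\alpha_N$, the functions $\psi_N=\int_{-\infty}^v(\alpha_N-\rho_N)$ vanish outside one compact set. They equal $\Psi_N+\int_{-\infty}^v(e_N-\rho_N)$. As $M$ is arbitrary, they are oscillatory. □

Let $F_\xi$ be the distribution function of $\xi$. For a smooth $F$ on $\mathbb S$, put $F^\sharp(v,y)=F(v,F_\xi(y))$, which is smooth on $\mathbb R^2$. Call $F$ *admissible* if $F(v,x)=x$ for all large $|v|$, and there are continuous functions $0\le\ell<u\le1$ on $\mathbb R$ such that
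$$F=0\ \text{ for }x\le\ell(v),\qquad \partial_xF>0\ \text{ for }\ell(v)<x<u(v),\qquad F=1\ \text{ for }x\ge u(v).$$
We call $\ell$ and $u$ the boundaries of $F$. Each $F^\sharp(v,\cdot)$ is then the distribution function of a law on $[0,1]$.

**Lemma A.2.** *Let $F$ be admissible with boundaries $\ell,u$, and let $n\ge1$ and $\delta>0$. There is an admissible $\tilde F$ with boundaries $\tilde\ell,\tilde u$ such that*

(a) *$\ell\le\tilde\ell<\tilde u\le u$ on $\mathbb R$, and $\tilde u-\tilde\ell\le1/n$ on $[-n,n]$;*

(b) *$\phi(v)(\tilde F-F)^\sharp=L\psi$ for some $\psi\in C_c^\infty(\mathbb R^2)$;*

(c) *$|\iint v^jL\psi\,dv\,dy|\le\delta$ for $j=K,K+1$.*

*Proof.* We first narrow the boundaries by an oscillation, and then restore (b) exactly without moving them.

**Step B.1.** Let $Q(v,\cdot):[0,1]\to[\ell(v),u(v)]$ be the inverse of $F(v,\cdot)$. The map $(v,x)\mapsto(v,F(v,x))$ is a proper continuous bijection from $\{\ell\le x\le u\}$ onto $\mathbb S$, so $Q$ is jointly continuous. Choose $\sigma_0\in(0,1)$ such that $|Q(v,z)-Q(v,z')|\le1/n$ whenever $|v|\le n$ and $|z-z'|\le4\sigma_0$. Choose a smooth $\sigma:\mathbb R\to[\sigma_0,1]$ that equals $\sigma_0$ on $[-n,n]$ and equals one for $|v|\ge n+1$.

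Take a smooth $\eta$ that is positive on $(-1,1)$, zero elsewhere, and satisfies $\sum_{j\in\mathbb Z}\eta(t+j)=1$. Put
$$\eta_\sigma(t)=\sigma^{-1}\sum_{j\in\mathbb Z}\eta\{(t+j)/\sigma\}.$$
This function has period one and mean one, and $\eta_1\equiv1$. It is positive exactly when $\langle t\rangle<\sigma$, where $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. Define
$$G_N(v,x)=\int_{-F(v,x)/2}^{F(v,x)/2}\eta_{\sigma(v)}(Nv+z)\,dz.$$
Then $G_N(v,0)=0$ and $G_N(v,1)=1$. There is a $v_0$, independent of $N$, such that $G_N=x$ for $|v|\ge v_0$. Furthermore,
$$\partial_xG_N=\tfrac12\{\eta_{\sigma(v)}(Nv+F/2)+\eta_{\sigma(v)}(Nv-F/2)\}\,\partial_xF.\tag{A.6}$$
For $0\le z\le1/2$, we have $\min(\langle t+z\rangle,\langle t-z\rangle)=|z-\langle t\rangle|$. The factor in braces is therefore positive exactly when $|F-2\langle Nv\rangle|<2\sigma(v)$. Hence $G_N$ is admissible, with boundaries
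$$\ell_N=Q\big(v,\max\{2\langle Nv\rangle-2\sigma(v),0\}\big),\qquad u_N=Q\big(v,\min\{2\langle Nv\rangle+2\sigma(v),1\}\big).$$
These satisfy (a). Also $\phi(G_N-F)=[\omega]_N$ for the profile
$$\omega(v,x,t)=\phi(v)\int_{-F/2}^{F/2}\{\eta_{\sigma(v)}(t+z)-1\}\,dz,$$
which vanishes at $x=0$ and $x=1$.

**Step B.2.** Suppose that $0\in A$. Apply Lemma A.1 on $\mathbb S$ successively $k+1$ times, each time to the preceding $\psi_N$. Use as $w$ a nonnegative bump function of $v$ alone, supported in $(v_0,v_0+1)$. This gives
$$\phi(G_N-F)=\rho_N^0+\partial_v^{k+1}\psi_N^0.$$
Here $\psi_N^0$ is oscillatory, and $\rho_N^0$ is negligible and supported where $\partial_xG_N=1$. The formulas in Lemma A.1 and its proof show that both vanish at $x=0$ and $x=1$. If $0\notin A$, put $\rho_N^0=0$ and $\psi_N^0=\phi(G_N-F)$.

In either case, $(\psi_N^0)^\sharp$ vanishes outside $0\le y\le1$. Multiplying its expansions by a cutoff in $y$ that equals one on $[0,1]$ shows that it is oscillatory on $\mathbb R^2$.

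**Step B.3.** For the nonzero elements of $A$, use
$$w(v,y,t)=\eta(4F^\sharp-2)\,\eta_{\sigma_0/2}(t+F^\sharp/2),\qquad\bar w=\eta(4F^\sharp-2).$$
This function vanishes outside $0\le y\le1$, a strip that meets each band in a compact set when $a\ne0$. Along every line $y+av=z$, the function $F^\sharp$ takes both values $0$ and $1$, so $R_a\bar w>0$.

Starting from $(\psi_N^0)^\sharp$, apply Lemma A.1 successively $k+1$ times for each $a\in A\setminus\{0\}$. Together with Step B.2, this yields
$$\phi(G_N-F)^\sharp=(\rho_N^0)^\sharp+\rho_N+L\psi_N,\qquad\psi_N\in C_c^\infty(\mathbb R^2).\tag{A.7}$$
The term $\rho_N$ is a finite sum of derivatives of the remainders from Lemma A.1. It is therefore negligible and supported in the support of $[w]_N$.

In particular, its support lies in a fixed compact subset of $\{1/4\le F^\sharp\le3/4\}\subset\mathbb R\times(0,1)$. Since $F_\xi$ is a diffeomorphism of $(0,1)$, we can write $\rho_N=(\rho_N^1)^\sharp$ with $\rho_N^1$ negligible on $\mathbb S$. On the support of $\rho_N^1$, compactness bounds $\partial_xF$ away from zero, and $\langle Nv+F/2\rangle\le\sigma_0/2$. By (A.6), $\partial_xG_N$ is bounded below there by a positive constant independent of $N$.

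**Step B.4.** Put $\tilde F=G_N-(\rho_N^0+\rho_N^1)/\phi$. The correction tends to zero in $C^1$, and $\partial_xG_N$ is uniformly positive on its support. For large $N$, therefore, $\partial_x\tilde F$ is nonnegative and has the same zero set as $\partial_xG_N$. The correction has compact support and vanishes at $x=0,1$. So $\tilde F$ is admissible with boundaries $\ell_N,u_N$, which proves (a).

Identity (A.7) gives (b). Finally, $\phi(\tilde F-F)^\sharp$ is oscillatory, so its integral against $v^j$ tends to zero by (A.5). This gives (c) for large $N$. □

### A.6. Proof of Theorem 3.3

**Step C.1. Finiteness.** Suppose that $\mathcal B(g)$ is infinite. For each $t$, the expectation in (2.2) is an entire function of $b$. If $\mathcal B(g)$ has a finite accumulation point, it is therefore all of $\mathbb R$. In any case, it contains a sequence with $|b_n|\to\infty$.

Put $t=x/b_n$ in (2.2), and use $E\{(V-ix)e^{ixV}\}=0$. We obtain
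$$E\big[(V-ix)e^{ixV}\,b_n\{e^{ixg(V)/b_n}-1\}\big]=0.$$
Dominated convergence gives $E\{(V-ix)e^{ixV}g(V)\}=0$ for $x\ne0$. Thus $G(x)=E\{g(V)e^{ixV}\}$ satisfies $G'=-xG$. Hence $G(x)=G(0)e^{-x^2/2}$, and $g$ is almost everywhere constant. This proves (i).

**Step C.2. The link.** Choose a nonzero $\psi_0\ge0$ in $C_c^\infty((0,1)^2)$. Scale it so that $F_\xi(y)+L\psi_0(v,y)/\phi(v)$ has positive $y$-derivative for $0<y<1$. This function is $F_0^\sharp$ for an admissible $F_0$, and
$$c_j:=\iint v^jL\psi_0=(-1)^K\iint\psi_0\,\partial_v^Kv^j\ne0\qquad(j=K,K+1).$$
For $n\ge1$, obtain $F_n$ from $F_{n-1}$ by Lemma A.2, with $\delta=2^{-n-1}\min(|c_K|,|c_{K+1}|)$. By (a), the two boundaries of $F_n$ converge locally uniformly to one continuous function $\lambda:\mathbb R\to[0,1]$. Let $g=F_\xi^{-1}\circ\lambda$, where the inverse is taken on $[0,1]$. Then $g$ is continuous.

Let $\xi_n$ have conditional distribution function $F_n^\sharp(V,\cdot)$ given $V$. Since $F_\xi(\xi_n)$ lies between the boundaries, $\xi_n\to g(V)$ almost surely. By (b), $\phi(F_n^\sharp-F_\xi)$ belongs to $LC_c^\infty(\mathbb R^2)$. Hence (A.4) gives
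$$E\{V^j\mathbf 1(\xi_n+aV\le z)\}=E\{V^j\mathbf 1(\xi+aV\le z)\}\qquad(a\in A,\ j\le k).$$
Take Fourier transforms and let $n\to\infty$. For every Borel set $B$, we obtain
$$E[V^j\mathbf 1\{g(V)+aV\in B\}]=E[V^j\mathbf 1\{\xi+aV\in B\}]\qquad(a\in A,\ j\le k).\tag{A.8}$$
Also $E\{V^j(\xi_n-\xi)\}=-\iint v^j\phi(F_n^\sharp-F_\xi)$. By (c), the numbers $d_j=E[V^j\{g(V)-\xi\}]$ satisfy $|d_j+c_j|\le|c_j|/2$ for $j=K,K+1$. In particular, $d_K\ne0$ and $d_{K+1}\ne0$.

**Step C.3. Inverse moments.** The vector $\mathbf T'=\mathbf T-\Sigma\mathbf e_VV$ is independent of $V$, and $W=\mathbf e_W^\top\mathbf T'$. Given $(\mathbf T',\varepsilon)$, the variable $P(\mathbf T)$ is a polynomial in $V$ of degree at most $k$, and $sW+\varepsilon$ is fixed. So (A.8) implies (3.1).

**Step C.4. The blind set.** By independence, $E\{(V-itb)e^{it(\xi+bV)}\}=0$ for all $b$ and $t$. Hence (A.8) with $j=0,1$ gives $A\subset\mathcal B(g)$.

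For the reverse inclusion, consider the polynomials
$$P_l(b)=E\{g(V)+bV\}^l-E(\xi+bV)^l,\qquad\Pi(b)=\prod_{a\in A}(b-a)^{k+1}.$$
The degree of $P_l$ is at most $l-1$, and the coefficient of $b^{l-1}$ is $ld_{l-1}$. By (A.8), $P_l$ and its first $k$ derivatives vanish on $A$, so $\Pi$ divides $P_l$. Since $\Pi$ has degree $K$, there is a constant $c$ such that
$$P_l=0\ \ (l\le K),\qquad P_{K+1}=(K+1)d_K\Pi,\qquad P_{K+2}=\{(K+2)d_{K+1}b+c\}\Pi.$$

Let $b\in\mathcal B(g)$. Differentiating (2.2) $l$ times at $t=0$ gives $E(VR^l)=lb\,E(R^{l-1})$ for $R=g(V)+bV$. The same identity holds for $R=\xi+bV$. Subtraction gives
$$P_{l+1}'(b)=(l+1)l\,b\,P_{l-1}(b).$$
The choice $l=K$ yields $\Pi'(b)=0$. The choice $l=K+1$ then yields $d_{K+1}\Pi(b)=0$. Thus $b\in A$. □

### A.7. Proof of Theorem 3.4

Write $\mu=\mu_Y$. The vectors $\mathbf e_W,\mathbf e_V$ are orthonormal for the inner product defined by $\Sigma$. The map $\Sigma^{-1}\mathcal M$ vanishes on their orthogonal complement, and on their span it has the matrix
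$$\begin{pmatrix}s^2\int f^3&s\int f^2\mu\\ s\int f^2\mu&\int f\mu^2\end{pmatrix}.\tag{A.9}$$
Because $\varepsilon$ is normal, $f$ and $\mu$ are also defined at $s=0$, and $f$ is bounded by a constant $C_0$. As functions of $(a,s)\in\mathbb R\times[0,1]$, the density $f$ is continuous in $L^1$ and $\mu$ is continuous in the supremum norm. So the integrals in (A.9) are continuous.

Moreover, $\int f\mu^2>0$ throughout. Indeed, $\mu\equiv0$ would imply $E\{V\mid h(V)\}=0$ by (A.2). It would also force $a=-\gamma$ by (A.1), contrary to the hypothesis.

We claim that $\int f^2\mu$ has the sign of $a$ for large $|a|$, uniformly in $s\in[0,1]$. Replacing $V$ by $-V$ if necessary, take $a>0$. Write $Y=aV+\Delta$, where $E\Delta^2$ is bounded, and put $\delta=a^{-3/5}$. Chebyshev's and Hölder's inequalities give
$$P(|\Delta|>a\delta)=O(a^{-4/5}),\qquad E\{|V|\mathbf 1(|\Delta|>a\delta)\}=O(\delta).$$
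It follows that $\sup_y|\mu(ay)-\phi(y)|=O(\delta)$. In particular, the negative part $\mu^-$ is $O(\delta)$. The event $\mu(Y)<0$ requires either $|\Delta|>a\delta$ or $\phi(V)\le C\delta$ for a constant $C$, so it has probability $O(\delta)$. Therefore
$$\int f^2\mu^-\le C_0E\mu^-(Y)=O(a^{-6/5}).$$
On $[-a,a]$, however, $\mu\ge\phi(1)/2$ for large $a$, and $\int_{-a}^af^2\ge P(|Y|\le a)^2/(2a)$. This positive contribution has order at least $a^{-1}$, which proves the claim.

Fix $a_0$ so large that the claim holds at $\pm a_0$. For each $s\in(0,1]$, the intermediate value theorem gives an $a\in[-a_0,a_0]$ at which (A.9) is diagonal. Its first entry is at most $s^2C_0^2$. Its last entry is bounded away from zero on $[-a_0,a_0]\times[0,1]$. For small $s$, the largest eigenvalue is therefore simple, with eigenvector $\mathbf e_V$. □

### A.8. Proof of Theorem 3.5

(i) Put $\delta_n=\sqrt{(p+q)/n}$. Symmetrize, condition on the data, order the observations by $Y_i$, and apply Doob's $L^2$ inequality. For each coordinate $j$, this gives
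$$E\sup_y\Big|n^{-1}\sum_iT_{ij}\mathbf 1(Y_i\le y)-\mathbf m_j(y)\Big|^2\le16\Sigma_{jj}/n.$$
Since $\|\bar{\mathbf T}\|_2=O_P(\delta_n)$, summation over $j$ shows that $\sup_y\|\mathbf m_n(y)-\mathbf m(y)\|_2=O_P(\delta_n)$. For normal data under (A4), the operator norm of $\Sigma_n-\Sigma$ is $O_P(\delta_n)$ (Vershynin, 2018, Theorem 4.7.1). Also $\|\mathbf m(y)\|_2$ is uniformly bounded.

By (2.3), the two blocks in Step 2 are thus within $O_P(\delta_n)$, in operator norm, of
$$\Big\{n^{-1}\sum_if^2(Y_i)\Big\}\boldsymbol\beta_0\boldsymbol\beta_0^\top\quad\text{and}\quad\Big\{n^{-1}\sum_ir^2(Y_i)\Big\}\boldsymbol\theta_0\boldsymbol\theta_0^\top.$$
Both averages have positive limits, the second by Theorem 3.1. By (A4), $\|\boldsymbol\beta_0\|_2$ and $\|\boldsymbol\theta_0\|_2$ are bounded away from zero.

If a symmetric matrix is within $\delta$ of $\lambda\mathbf e\mathbf e^\top$, with $\lambda>0$ and $\|\mathbf e\|_2=1$, then its leading unit eigenvector is within $2^{3/2}\delta/\lambda$ of $\pm\mathbf e$ (Yu et al., 2015). This proves (i).

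(ii) If $k^*$ were infinite, completeness of the Hermite polynomials would make $g(V)$ almost surely constant. So $k^*<\infty$.

Let $S$ be the survival function of $sW+\varepsilon$. All its derivatives are bounded, and
$$r(y)=E\{VS(y-g(V)-aV)+aS'(y-g(V)-aV)\}.$$
Taylor's formula gives, uniformly in $y$,
$$r(y)=\sum_{j=0}^{k^*-1}\frac{(-a)^j}{j!}E\{(V^{j+1}-jV^{j-1})S^{(j)}(y-g(V))\}+O(|a|^{k^*}).$$
The polynomial $V^{j+1}-jV^{j-1}$ is monic and has mean zero. It equals $H_{j+1}(V)$ plus a combination of $H_1(V),\ldots,H_j(V)$. Only the last term of the sum survives, and its expectation is
$$\kappa(y)=E\{H_{k^*}(V)S^{(k^*-1)}(y-g(V))\}.$$
Up to a nonzero constant, the Fourier transform of $\kappa'$ is
$$t^{k^*-1}e^{-s^2t^2/2}\,E(e^{it\varepsilon})\,E\{H_{k^*}(V)e^{itg(V)}\}.$$
By (A3) and the definition of $k^*$, it is not identically zero. Thus $\kappa$ is a nonzero bounded continuous function.

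As $a\to0$, the density $f$ converges in $L^1$ to the positive density $f_*$ of $g(V)+sW+\varepsilon$. Consequently,
$$\frac{\Lambda(a)}{a^{2k^*-2}}\longrightarrow\frac{\int\kappa^2f_*}{\{(k^*-1)!\}^2}\in(0,\infty).\qquad\square$$

## References

Bardone, L. and Goldt, S. (2024). Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. arXiv:2404.08602.

Carroll, R. J., Fan, J., Gijbels, I., and Wand, M. P. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association* **92**: 477–489.

Cook, R. D. and Ni, L. (2005). Sufficient dimension reduction via inverse regression: a minimum discrepancy approach. *Journal of the American Statistical Association* **100**: 410–428.

Cook, R. D. and Weisberg, S. (1991). Comment on "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association* **86**: 328–332.

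Cornacchia, E., Mikulincer, D., and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

De Lellis, C. and Székelyhidi, L. (2009). The Euler equations as a differential inclusion. *Annals of Mathematics* **170**: 1417–1436.

Gutmann, S., Kemperman, J. H. B., Reeds, J. A., and Shepp, L. A. (1991). Existence of probability measures with given marginals. *The Annals of Probability* **19**: 1781–1797.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. *Journal of the American Statistical Association* **102**: 997–1008.

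Li, K.-C. (1991). Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association* **86**: 316–342.

Lin, Q., Zhao, Z., and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *The Annals of Statistics* **46**: 580–610.

Mousavi-Hosseini, A., Wu, D., Suzuki, T., and Erdogdu, M. A. (2023). Gradient-based feature learning under structured data. arXiv:2309.03843.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* **60**: 383–396.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102**: 315–323.

Zhang, J., Wang, T., Zhu, L., and Liang, H. (2012). A dimension reduction based approach for estimation and variable selection in partially linear single-index models with high-dimensional covariates. *Electronic Journal of Statistics* **6**: 2235–2273.

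Zhu, L. P., Zhu, L. X., and Feng, Z. H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *Journal of the American Statistical Association* **105**: 1455–1466.
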